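# Which Minimum Reward Guarantees Are Easy to Learn? A Classification for Multi-agent Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent multi-armed bandits with $m$ arms in which agent $i$ is promised a fraction $C_i$ of the mean reward of her best arm. Manupriya et al. (AAMAS 2025) introduced this model and placed its fairness regret between $\sqrt T$ and $T^{3/4}$. We ask how hard the promises are to keep when nothing else is required, and how the answer depends on the promised fractions.

We determine the minimax fairness regret, up to logarithmic factors, for every vector $C$. Exactly four rates occur: $0$, $\sqrt{mT}$, $m^{3/7}T^{4/7}$ and $m^{1/3}T^{2/3}$. Unless every fraction is $0$ or $1$, square-root regret is attainable if and only if the $m-1$ largest fractions sum to at most one. For comparison, a fair policy always exists if and only if the $m$ largest fractions do. A single polynomial-time algorithm, analysed through Helly's theorem, attains all three nonzero rates. For a common fraction we also determine how the regret grows across the threshold.

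## 1 Introduction

In a stochastic multi-armed bandit problem, a learner pulls one of $m$ arms in each of $T$ rounds and sees a noisy reward. In the multi-agent variant (MA-MAB) of Hossain, Micha and Shah [5], each pull is a public decision that rewards $n$ agents, who may disagree about which arm is best. Manupriya et al. [10] protect the agents with a *minimum reward guarantee*: in every round, agent $i$ should expect at least a fraction $C_i$ of what her favourite arm would give her. The accumulated shortfall is the *fairness regret*.

Consider a town that chooses one event each week for its community hall. It promises each of two groups 60% of the enjoyment that the group would get from its favourite event. If each group dislikes the other's favourite, only a compromise event can keep both promises. But holding the compromise reveals nothing about the favourites, and the favourites define the promises. The town has to break its promises in order to find out what they are. Had it promised 50%, a coin toss between the favourites would have been both fair and informative.

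A guarantee can therefore be expensive to learn even when it can be met, and even when social welfare plays no role. The designer chooses $C$ before seeing any data, so it is natural to ask **which vectors $C$ are cheap to learn, and what the others cost**. We answer this for every $C$.

### 1.1 Related Work

Much of the work on fairness in MA-MAB maximizes Nash social welfare [5, 6, 14]. Caiata, Blair and Larson [3] instead give each agent control of a $1/n$ share of the probability, which implies the guarantee $C_i=1/n$.

Our starting point is [10]. Its algorithm, RewardFairUCB, has welfare regret $\tilde O(\sqrt T)$ and fairness regret $\tilde O(T^{3/4})$ on every feasible instance. That paper also gives an $\tilde O(T^{2/3})$ bound for two arms, states an $\Omega(\sqrt T)$ lower bound for fairness regret, and asks whether this lower bound can be matched. We show that for many $C$ it cannot, even if welfare is ignored. We reuse the optimistic constraint set of RewardFairUCB, but none of the theorems of [10].

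Sinha et al. [13] study one agent who wants the cheapest arm within a given fraction of the best. They prove an $\Omega(m^{1/3}T^{2/3})$ bound on the sum of cost regret and quality regret. The device of hiding a threshold in an expensive arm is theirs, and our lower bounds use it. Procaccia, Schiffer and Zhang [11] prove a $\tilde\Omega(T^{2/3})$ bound on welfare regret in online fair division with hard constraints. Both results set a constraint against an objective. Here there is no objective, and the question is when the constraints obstruct one another.

Our main theorem resembles the classification of finite partial monitoring games into the rates $0$, $\sqrt T$, $T^{2/3}$ and $T$ [2]. Lattimore [8] showed that other exponents occur beyond that setting, and constructed a game whose Rustichini regret has exponent $4/7$. In our model this exponent appears with two agents and three arms. Our algorithm trades shortfall against information, in the spirit of information-directed sampling [7, 12].

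### 1.2 Main Results and Organization of the Paper

Let $S_k$ be the sum of the $k$ largest fractions, and let $p$ be the number of agents with $0<C_i<1$. Table 1 gives the classification.

| Guarantee | Minimax fairness regret | Remark |
|---|---|---|
| $\max_i C_i\le 1/m$ | $0$ | The uniform policy is fair |
| $\max_i C_i>1/m$, and either $S_{m-1}\le1$ or $p=0$ | $\tilde\Theta(\sqrt{mT})$ | Includes the boundary $S_{m-1}=1$ |
| $S_{m-1}>1$ and $p=1$ | $\tilde\Theta(m^{3/7}T^{4/7})$ | Also for Bernoulli rewards |
| $S_{m-1}>1$ and $p\ge2$ | $\tilde\Theta(m^{1/3}T^{2/3})$ | Also for Bernoulli rewards |

*Table 1: Rates for sub-Gaussian rewards. Constants may depend on the vector $C$, and hence on $n$.*

For example, the MovieLens experiment in [10] has 18 arms and thousands of agents. With these dimensions and a common fraction $c$, the rate is $0$ for $c\le 1/18$ and $\sqrt T$ for $1/18<c\le1/17$. It is $T^{2/3}$ for $1/17<c<1$, and returns to $\sqrt T$ at $c=1$.

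Section 2 defines the problem and states the main theorem. Section 3 explains the exponents on a small example. Section 4 presents the algorithm. Section 5 gives the lower bounds and the behaviour near the threshold. Section 6 adapts the classification to rewards in $[0,1]$. Proofs omitted from these sections are in the Appendix.

## 2 Setting and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $|x|_+=\max\{x,0\}$. A *policy* is a point $\pi$ of the simplex $\Delta_m$, and $\pi(J)=\sum_{j\in J}\pi_j$. An instance has three parts.

- The matrix $A\in[0,1]^{n\times m}$ of mean rewards is unknown, and $m\ge2$. Its $i$-th row is $A_i$, and $A_i^\star=\max_jA_{i,j}$. An arm attaining this maximum is a *favourite* of agent $i$.
- The vector $C\in[0,1]^n$ of fractions is known. We number the agents so that $C_1\ge\dots\ge C_n$.
- The horizon $T\ge m$ is known.

In round $t$, the algorithm chooses a policy $\pi^t$ from the history, pulls an arm $j^t\sim\pi^t$ and observes every agent's reward. Each pull of arm $j$ yields a fresh sample of a fixed random vector, whose $i$-th entry has mean $A_{i,j}$ and is $1$-sub-Gaussian.

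**Definition 1 (Fair policy [10]).** The *signed shortfall* of agent $i$ under $\pi$ is $C_iA_i^\star-\langle A_i,\pi\rangle$. Let
$$\ell_A(\pi)=\sum_{i=1}^n\big|C_iA_i^\star-\langle A_i,\pi\rangle\big|_+ .$$
The policy $\pi$ is *fair* if $\ell_A(\pi)=0$. The instance is *feasible* if it has a fair policy.

Put $S_k=\sum_{i\le\min\{k,n\}}C_i$. The following elementary fact sharpens the sufficient conditions in [10, Theorem 1].

**Proposition 1.** *Every matrix $A$ is feasible if and only if $S_m\le1$.*

*Proof.* Assign each agent to one of her favourites, and give each arm the largest fraction among the agents assigned to it. This meets all guarantees and uses probability at most $S_m$. Conversely, if the first $\min\{n,m\}$ rows are distinct unit vectors, a fair policy needs total probability at least $S_m$. ∎

**Definition 2 (Minimax fairness regret).** The fairness regret [10] is $\mathcal R_{\rm FR}(T)=\sum_{t=1}^T\ell_A(\pi^t)$. We let $\mathcal R^*$ be the infimum over algorithms of the supremum of $\mathbb E[\mathcal R_{\rm FR}(T)]$ over feasible instances with the given $C$, $m$ and $T$.

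Call agent $i$ a *veto* agent if $C_i=1$, and a *fractional* agent if $0<C_i<1$. There are $p$ fractional agents. We also write
$$\delta=|S_{m-1}-1|_+,\qquad \bar\delta=\min\{\delta,1\}.$$
Note that $\delta>0$ forces $m\ge3$ and $C_2>0$.

**Theorem 1 (Classification).** *Fix $C$. For all $T\ge m\ge2$,*
$$
\mathcal R^*=\begin{cases}
0&\text{if } C_1\le 1/m,\\
\tilde\Theta(\sqrt{mT})&\text{if } C_1>1/m\text{, and either }S_{m-1}\le1\text{ or }p=0,\\
\tilde\Theta(m^{3/7}T^{4/7})&\text{if } S_{m-1}>1\text{ and }p=1,\\
\tilde\Theta(m^{1/3}T^{2/3})&\text{if } S_{m-1}>1\text{ and }p\ge2.
\end{cases}
$$
*Here $\tilde\Theta$ hides powers of $\log T$ and constants that depend only on $C$.*

## 3 Warmup: Two Agents and Three Arms

All four rates already occur when $n=2$ and $m=3$. This section gives intuition only, and no proof relies on it. Take
$$A=\frac12\begin{pmatrix}1&0&C_1\\0&1&C_2\end{pmatrix}.$$
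Arm 3 is a compromise that meets both guarantees exactly. If $C_1+C_2\le1$, some lottery over the two favourites is also fair, so the thresholds $C_iA_i^\star$ can be measured for free.

If $C_1+C_2>1$, the compromise is the only fair policy. Suppose both agents are fractional. One threshold may be higher by about $\varepsilon$ and the other lower, and then the policy must tilt towards the more demanding agent. Finding out who she is costs about $\varepsilon^{-2}$, while guessing costs $\varepsilon T$. The two costs balance at $T^{2/3}$.

A veto agent is different. Fair policies pull only her favourites, so her threshold cannot stay hidden. Suppose she is almost indifferent between two arms, with gap $\beta$. Suppose also that one of these arms may miss the fractional agent's threshold by $\alpha\gg\beta$. Because the instance is feasible, the learner has three ways to choose between them:

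- measure that threshold on the third arm, at cost $\alpha^{-2}$;
- detect the veto agent's preference, at cost $\alpha\beta^{-2}$;
- satisfy the fractional agent and risk displeasing the veto agent, at cost $\beta T$.

All three costs equal $T^{4/7}$ when $\alpha=T^{-2/7}$ and $\beta=T^{-3/7}$.

## 4 The Proposed Algorithm and Analysis

Our algorithm, CappedClaimUCB, gives each agent an optimistic *claim*. The obvious claim is $C_i$ times her largest upper confidence bound, but such claims can be mutually incompatible because of arms that are rarely pulled. We therefore cap each claim at the most that any plausibly fair policy could give the agent. The cap is safe because the instance is feasible. It is reminiscent of the truncation of claims in bankruptcy problems [1].

Set
$$L=\log(2nmT^2),\qquad H=9mL(1+\log T),\qquad \Lambda=T/H.$$
At the start of a round, let $N_j$ be the number of pulls of arm $j$ so far, and let $\widehat A$ be the matrix of empirical means. Let $\overline A_{i,j}$ and $\underline A_{i,j}$ be $\widehat A_{i,j}\pm\sqrt{2L/N_j}$, clipped to $[0,1]$. Let $w_j=\min\{1,\sqrt{8L/N_j}\}$. When $N_j=0$, set $\overline A_{i,j}=w_j=1$ and $\underline A_{i,j}=0$. In all cases $0\le\overline A_{i,j}-\underline A_{i,j}\le w_j$.

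The plausibly fair policies are those allowed by the constraints of RewardFairUCB:
$$\Pi=\{\pi\in\Delta_m:\ \langle\overline A_i,\pi\rangle\ge C_i\underline A_i^\star\text{ for all }i\}.$$
Let $\rho^i$ maximize $\langle\overline A_i,\cdot\rangle$ over $\Pi$. Define the claim of agent $i$, her deficit, and the information of a policy by
$$\tau_i=\min\{C_i\overline A_i^\star,\langle\overline A_i,\rho^i\rangle\},\qquad d_i(\pi)=\tau_i-\langle\overline A_i+w,\pi\rangle,\qquad I(\pi)=\sum_j\pi_jw_j^2 .$$
The policy is chosen by the program
$$\text{minimize } z\ \text{ over } z\ge0,\ \pi\in\Delta_m,\quad\text{subject to}\quad d_i(\pi)\le z\big(1+\Lambda I(\pi)\big)\ \text{ for all } i. \tag{P}$$

> **Algorithm 1: CappedClaimUCB**
>
> **Require:** $T,n,m,C$. In each round $t=1,\dots,T$:
> 1. Compute $\overline A$, $\underline A$, $w$ and $\Pi$.
> 2. If $\Pi$ is empty, let $\pi^t$ be uniform. Otherwise compute the claims $\tau_i$ and let $\pi^t$ solve (P).
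> 3. Pull $j^t\sim\pi^t$, observe the rewards and update the estimates.

The Charnes–Cooper substitution [4] $x=\pi/(1+\Lambda I(\pi))$ turns (P) into a linear program. Its constraints are $x\ge0$, $\sum_j(1+\Lambda w_j^2)x_j=1$ and $\sum_j(\tau_i-\overline A_{i,j}-w_j)x_j\le z$. Each round thus solves $n+1$ linear programs.

The analysis uses one classical result from convexity.

**Lemma 1 (Helly's theorem).** *Consider a finite family of convex subsets of an affine space of dimension $m-1$. If every $m$ or fewer of them have a common point, then all of them do.*

The next lemma is the heart of the paper. It is deterministic.

**Lemma 2.** *Suppose $\Pi\neq\emptyset$. The value of (P) is*

1. *at most $(\bar\delta/\Lambda)^{1/3}$, and in particular zero if $S_{m-1}\le 1$;*
2. *zero if $p=0$;*
3. *at most $\Lambda^{-3/7}$ if $p=1$.*

*Proof.* In each part, let $z$ be the stated bound. Say that $\pi$ *serves* agent $i$ if $d_i(\pi)\le z(1+\Lambda I(\pi))$. We need one policy that serves every agent.

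Fix an arm $f_i\in\arg\max_j\overline A_{i,j}$ for each $i$. Then $\underline A_i^\star\ge\overline A_i^\star-w_{f_i}$, so
$$d_i(\pi)\le C_iw_{f_i}\qquad\text{for all }\pi\in\Pi. \tag{1}$$
We also have $d_i(\rho^i)\le0$, and $d_i(\pi)\le\tau_i\le1$ for every policy $\pi$.

**Part 1.** First let $\delta\ge1$, so that $z^3\Lambda=1$. If some $w_j>z$, the point mass on $j$ has $z\Lambda I\ge1$ and serves everyone. Otherwise every $\pi\in\Pi$ serves everyone, by (1).

Now let $\delta<1$, so that $z^3\Lambda=\delta$. The policies that serve a given agent form a convex subset of $\Delta_m$. By Lemma 1, it is enough to serve an arbitrary nonempty set $G$ of at most $m$ agents.

Put $c_i=C_i/(1+\delta)$ and $\eta=\delta/(1+\delta)$. Any $m-1$ or fewer of the numbers $c_i$ sum to at most one. Call agent $i$ *uncertain* if $C_iw_{f_i}>z$. For such an agent $c_iw_{f_i}^2\ge z^2/(1+\delta)$. Hence
$$I(\pi)\ge c_iw_{f_i}^2\ \text{ for some uncertain } i\quad\Longrightarrow\quad z\Lambda I(\pi)\ge\eta. \tag{2}$$

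*Case (I): $G$ contains at most one uncertain agent.* Let $a$ be that agent, or any member of $G$ if there is none. The policy $\rho^a$ serves $a$, and by (1) it serves the rest of $G$.

*Case (II): $G$ contains at least two uncertain agents, and some policy has $\pi_{f_i}\ge c_i$ for all $i\in G$.* For each $i\in G$, this policy gives $\langle\overline A_i,\pi\rangle\ge c_i\overline A_i^\star\ge\tau_i/(1+\delta)$. So $d_i(\pi)\le\eta$, and (2) shows that $\pi$ serves $G$.

*Case (III): $G$ contains at least two uncertain agents, and there is no such policy.* Then giving each arm $j$ the mass $\max\{c_i:i\in G,\ f_i=j\}$ takes total mass above one. This is possible only if $|G|=m$, the arms $f_i$ for $i\in G$ are distinct, and $\sum_{i\in G}c_i>1$. Relabel the agents, for this case only, so that $G=[m]$ and $f_i=i$. Let $h$ be an arm with the largest width $w_h$. Define
$$\theta_i=\min\{\langle\overline A_i,\rho^h\rangle,\ c_i\overline A_i^\star\},\qquad Q=\{\pi\in\Delta_m:\langle\overline A_i,\pi\rangle\ge\theta_i\text{ for all }i\in G\}.$$
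The set $Q$ is compact and contains $\rho^h$. Let $\pi$ minimize the convex function $\Phi(\pi)=\sum_{i\in G}|\pi_i-c_i|_+$ over $Q$.

We claim that $\pi_i\le c_i$ for all $i\in G$. Suppose instead that $\pi_l>c_l$. Define a policy $\sigma$ by $\sigma_i=c_i$ for $i\ne l$ and $\sigma_l=1-\sum_{i\in G\setminus\{l\}}c_i$. Then $0\le\sigma_l<c_l$, so $\Phi(\sigma)=0$. Consider $\pi'=(1-s)\pi+s\sigma$ for small $s>0$.

- For $i\ne l$, both $\pi$ and $\sigma$ satisfy the $i$-th constraint of $Q$, and so does $\pi'$.
- The $l$-th constraint holds because $\pi'_l\ge c_l$.

Thus $\pi'\in Q$ and $\Phi(\pi')\le(1-s)\Phi(\pi)<\Phi(\pi)$. This contradiction proves the claim.

For each $i\in G\setminus\{h\}$, the claim gives
$$\pi_i+\pi_h\ \ge\ 1-\sum_{l\in G\setminus\{i,h\}}c_l\ \ge\ c_i .$$
Since $w_h\ge w_i$, it follows that $\langle w,\pi\rangle\ge c_iw_i$ and $I(\pi)\ge c_iw_i^2$. Some uncertain agent differs from $h$, so (2) gives $z\Lambda I(\pi)\ge\eta$.

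It remains to bound the deficits. By definition, $\theta_h\ge\tau_h/(1+\delta)$. For $i\ne h$ we use $\rho^h\in\Pi$ to get
$$\theta_i\ \ge\ c_i\underline A_i^\star\ \ge\ c_i\overline A_i^\star-c_iw_i\ \ge\ \frac{\tau_i}{1+\delta}-\langle w,\pi\rangle .$$
Hence $d_i(\pi)\le\eta$ for every $i\in G$, and $\pi$ serves $G$.

**Part 2.** An agent with $C_i=0$ has $\tau_i=0$, so every policy serves her. Let $\pi^w$ maximize $\langle w,\cdot\rangle$ over $\Pi$, and let $W$ be the maximum. For a veto agent $i$ and any $\pi\in\Pi$,
$$\tau_i\le\langle\overline A_i,\rho^i\rangle\le\underline A_i^\star+W\le\langle\overline A_i,\pi\rangle+W .$$
Therefore
$$d_i(\pi)\le W-\langle w,\pi\rangle. \tag{3}$$
In particular, $\pi^w$ serves every veto agent with $z=0$.

**Part 3.** Let $a$ be the fractional agent. The three cases below match the three options in Section 3.

- If $w_{f_a}\ge\Lambda^{-2/7}$, the point mass on $f_a$ has $z\Lambda I\ge1$ and serves everyone.
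- If $w_{f_a}<\Lambda^{-2/7}$ and $W\ge z$, take $\pi^w$. It serves the veto agents by (3). Jensen's inequality gives $I(\pi^w)\ge W^2\ge z^2$. So by (1), $d_a(\pi^w)\le\Lambda^{-2/7}=z^3\Lambda\le z\Lambda I(\pi^w)$.
- If $W<z$, take $\rho^a$. It serves $a$, and it serves the veto agents by (3). ∎

We can now state the regret guarantee.

**Theorem 2.** *On every feasible instance, CappedClaimUCB satisfies*
$$\mathbb E[\mathcal R_{\rm FR}(T)]\le n\Big(1+2\sqrt{HT}+2(\bar\delta H)^{1/3}T^{2/3}\Big),$$
*where $H=O(m\log^2(nT))$. The last term in the parentheses can be replaced by $0$ if $p=0$, and by $2H^{3/7}T^{4/7}$ if $p=1$.*

The proof is in Appendix A. In outline, each claim is at least the true threshold when the confidence intervals hold. An agent's shortfall is then at most her deficit plus $2\langle w,\pi^t\rangle$. Lemma 2 charges the deficit to information, and the expected total information is at most $H$.

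## 5 Regret Lower Bounds

The following bounds hold for all algorithms, including those that also pursue social welfare.

**Theorem 3.**

1. *If $C_1>1/m$, then $\mathcal R^*\ge\frac12(C_1-1/m)^2\sqrt{mT}$.*
2. *If $\delta>0$ and $a$ is the only fractional agent, then $\mathcal R^*\ge\frac1{48}C_a(1-C_a)\,m^{3/7}T^{4/7}$.*
3. *If $\delta>0$, $C_1=1$, and $a\ne b$ are fractional agents with $C_a\ge C_b$, then $\mathcal R^*\ge\frac1{36}C_b(1-C_a)\,m^{1/3}T^{2/3}$.*
4. *If $\delta>0$ and $C_1<1$, then $\mathcal R^*\ge\frac18(1-C_1)\,\varepsilon T$, where*
$$\varepsilon=\min\Big\{\delta,\ 1-C_1,\ \frac{C_2}3,\ \Big(\frac{C_2^2\,\bar\delta\, m}{400\,nT}\Big)^{1/3}\Big\}.$$

*Parts 2–4 hold for independent Bernoulli rewards.*

*Proof outline.* Part 1 is the usual Gaussian argument. For the other parts we build two families of feasible instances, each of which raises one entry in one agent's row. No policy is nearly fair for members of both families. Moreover, the arms on which one family is raised are expensive to pull in the other. We compare the families through the matrix in which both entries are raised, which need not be feasible. Appendix B has the full proof.

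*Proof of Theorem 1.* If $C_1\le1/m$, the uniform policy is always fair. The other upper bounds follow from Theorem 2. For fixed $C$, the positive values of $C_1-1/m$ and of $\delta$ stay bounded away from zero as $m$ varies. Since $T\ge m$, Theorem 3 gives the matching lower bounds. ∎

The dependence on $\delta$ also matches, so we can describe the passage through the threshold.

**Corollary 1.** *Fix $n\ge2$ and $m\ge3$, and let $C_i=c$ for all $i$. Uniformly for $c$ in any compact subset of $(1/m,1)$,*
$$\mathcal R^*=\tilde\Theta\Big(\sqrt T+\big|c\min\{n,m-1\}-1\big|_+^{1/3}\,T^{2/3}\Big).$$

*Proof.* Here $\delta=|c\min\{n,m-1\}-1|_+$, and $\bar\delta\le\delta\le n\bar\delta$. Theorem 2 gives the upper bound. Parts 1 and 4 of Theorem 3 give $\Omega(\sqrt T)$ and $\Omega(\min\{\delta T,\delta^{1/3}T^{2/3}\})$. If this minimum is $\delta T$, then $\delta\le T^{-1/2}$, and so $\delta^{1/3}T^{2/3}\le\sqrt T$. ∎

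## 6 Bounded Rewards

Part 1 of Theorem 3 uses small means with noise of constant variance. Rewards in $[0,1]$ cannot behave in this way. Restricting to them makes part of the square-root region easier and changes nothing else.

**Theorem 4.** *Restrict all rewards to $[0,1]$. If $S_m\le1$ and $S_{m-1}<1$, then*
$$\mathcal R^*=O\Big(\frac{nm^2\log^2(nT)}{1-S_{m-1}}\Big).$$
*In every other case the rates of Theorem 1 hold unchanged, already for independent Bernoulli rewards.*

The proof is in Appendix C. For bounded rewards and a common fraction $c<1$, with $n\ge m\ge3$, both thresholds are therefore visible. The rate $\sqrt T$ starts where some instances become infeasible, and the rate $T^{2/3}$ starts just above $c=1/(m-1)$.

## 7 Discussion and Future Work

A guarantee is always feasible exactly when any $m$ agents can always be satisfied together. Apart from all-or-nothing guarantees, it can be learned with $\tilde O(\sqrt T)$ regret exactly when any $m-1$ agents can. A designer can check both conditions by adding up the largest fractions. Difficulty is not monotone in $C$, because a stronger guarantee also shrinks the set of feasible instances. With two agents and three arms, the vectors $(0.9,0.9)$, $(1,0.9)$ and $(1,1)$ have exponents $2/3$, $4/7$ and $1/2$.

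CappedClaimUCB has no welfare guarantee. Our rates are the floor on fairness regret that any welfare-seeking algorithm must respect. We have not determined the logarithmic factors or the optimal dependence on $n$. It would also be interesting to find the corresponding threshold when the arms have linear features, where Helly's theorem applies in the feature dimension.

## Appendix A: Fairness Regret Guarantee of CappedClaimUCB

*Proof of Theorem 2.* Superscripts indicate the round. Let $\mathcal E$ be the event that $\underline A^t\le A\le\overline A^t$ in every round. The mean of the first $N$ samples of an entry errs by more than $\sqrt{2L/N}$ with probability at most $2e^{-L}$. A union bound over entries and $N\le T$ gives $\mathbb P(\mathcal E^c)\le1/T$. So $\mathcal E^c$ contributes at most $n$ to the expected regret.

Let $\pi^*$ be a fair policy. On $\mathcal E$,
$$\langle\overline A_i^t,\pi^*\rangle\ge\langle A_i,\pi^*\rangle\ge C_iA_i^\star\ge C_i(\underline A^t_i)^\star .$$
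Thus $\pi^*\in\Pi^t$ and $\tau_i^t\ge C_iA_i^\star$. Let $z$ be the applicable bound from Lemma 2, and write $I_t=I^t(\pi^t)$. On $\mathcal E$ we have $A_i\ge\overline A_i^t-w^t$, so
$$C_iA_i^\star-\langle A_i,\pi^t\rangle\le d_i^t(\pi^t)+2\langle w^t,\pi^t\rangle\le z(1+\Lambda I_t)+2\sqrt{I_t}.$$
The right side is nonnegative, so it also bounds the positive part. Since $j^t\sim\pi^t$,
$$\mathbb E\sum_tI_t=\mathbb E\sum_t(w^t_{j^t})^2\le m\Big(1+\sum_{N=1}^T\frac{8L}N\Big)\le H .$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_t\sqrt{I_t}\le\sqrt{HT}$. Using $\Lambda H=T$, we obtain
$$\mathbb E[\mathcal R_{\rm FR}(T)]\le n\big(1+2\sqrt{HT}+2zT\big).$$
Substituting the three values of $z$ completes the proof. ∎

## Appendix B: Lower Bounds

Fix an algorithm. Let $\mathbb P_A$ be the law of its whole interaction with instance $A$. From now on in this appendix, $N_j$ is the total number of pulls of arm $j$. We use three standard facts; see [9, Chapters 14–15] for the first two.

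- $\mathrm{KL}(\mathbb P_A,\mathbb P_{A'})=\sum_j\mathbb E_A[N_j]\,\mathrm{KL}_j$, where $\mathrm{KL}_j$ is the divergence between the two reward laws of arm $j$.
- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- $\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}$, which is at most $6(x-y)^2$ for $y\in[\frac14,\frac34]$.

Rows that a construction does not specify are zero. The corresponding agents never have a shortfall.

**Lemma 3.** *Let $A$ be a matrix, let $a,b$ be agents, and let $J,K$ be nonempty sets of arms, disjoint if $a=b$. For $j\in J$, obtain $B^j$ from $A$ by adding $\alpha$ to entry $(a,j)$. For $k\in K$, obtain $D^k$ from $A$ by adding $\beta$ to entry $(b,k)$. Suppose that the raised values lie in $[\frac14,\frac34]$ and that all $B^j$ and $D^k$ are feasible. Suppose also that $g,\mu,\nu>0$ satisfy the following for all $j\in J$, $k\in K$ and $\pi\in\Delta_m$:*

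- *(i) $\ell_{B^j}(\pi)+\ell_{D^k}(\pi)\ge g$;*
- *(ii) $\pi(J)\le\mu\,(1+\ell_{D^k}(\pi)/g)$ and $\pi(K)\le\nu\,(1+\ell_{B^j}(\pi)/g)$;*
- *(iii) $200\,T\mu\alpha^2\le|J|$ and $200\,T\nu\beta^2\le|K|$.*

*Then, with independent Bernoulli rewards, the algorithm has expected fairness regret at least $gT/4$ on some $B^j$ or $D^k$.*

*Proof.* Suppose its expected regret is below $gT/4$ on all of them. Summing (ii) over the rounds gives
$$\sum_{j\in J}\mathbb E_{D^k}[N_j]\le2\mu T\ \text{ for each } k,\qquad \sum_{k\in K}\mathbb E_{B^j}[N_k]\le2\nu T\ \text{ for each } j.$$
Averaging over $J\times K$ and using (iii), we find a pair $(j,k)$ with
$$\alpha^2\,\mathbb E_{D^k}[N_j]+\beta^2\,\mathbb E_{B^j}[N_k]\le\tfrac1{50}.$$
Let $M$ be the matrix with both entries raised. Then $\mathrm{KL}(\mathbb P_{B^j},\mathbb P_M)$ and $\mathrm{KL}(\mathbb P_{D^k},\mathbb P_M)$ are at most $6/50<1/8$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_{B^j},\mathbb P_{D^k})\le1/2$.

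By (i), the regrets of any one trajectory for $B^j$ and for $D^k$ sum to at least $gT$. Both are nonnegative, so the two expected regrets sum to at least $gT(1-\mathrm{TV})\ge gT/2$. This is a contradiction. ∎

### Proof of Theorem 3, Part 1

Use independent Gaussian rewards of variance one. Let $\gamma=C_1-1/m$ and $\varepsilon=\gamma\sqrt{m/T}\le1$. Under the zero matrix, some arm $j$ has $\mathbb E_0[N_j]\le T/m$. Let $B$ have $B_{1,j}=\varepsilon$ and all other entries zero. This instance is feasible.

We have $\mathrm{KL}(\mathbb P_0,\mathbb P_B)\le\gamma^2/2$, so $\mathbb E_B[N_j]/T\le1/m+\gamma/2$. The expected regret on $B$ is therefore at least
$$\varepsilon\,(C_1T-\mathbb E_B[N_j])\ge\varepsilon\gamma T/2=\tfrac12\gamma^2\sqrt{mT}.\qquad∎$$

### Proof of Theorem 3, Part 2

Since $\delta>0$, there is a veto agent $b$, and $m\ge3$. Split $\{2,\dots,m\}$ into sets $J$ and $K$, each of size at least $m/4$. Put
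$$x=(m/T)^{1/7},\qquad\kappa=(1-C_a)/12,\qquad\alpha=\kappa x^2,\qquad\beta=g=C_a\kappa x^3 .$$
We apply Lemma 3 to the following matrix.

| | arm 1 | arms in $K$ | arms in $J$ |
|---|---|---|---|
| agent $a$ | $C_a(\frac14+\alpha)$ | $C_a/4$ | $1/4$ |
| agent $b$ | $1/2$ | $1/2$ | $0$ |

Note that $C_a(\frac14+\alpha)\le\frac14$. Hence arm 1 is fair for $B^j$, and arm $k$ is fair for $D^k$.

In $B^j$, the signed shortfalls of $a$ and $b$ sum to $0$ on arm 1 and to $C_a\alpha$ on each arm of $K$. On each arm of $J$ they sum to at least $\frac14-\alpha\ge\alpha$. In $D^k$ we count only the shortfall of $b$. This gives
$$\ell_{B^j}(\pi)\ge C_a\alpha(1-\pi_1),\qquad \ell_{D^k}(\pi)\ge\beta\pi_1+\tfrac12\pi(J).$$
Since $C_a\alpha\ge\beta$, condition (i) holds. Condition (ii) holds with $\mu=2\beta$ and $\nu=\beta/(C_a\alpha)=x$. For (iii), we use $\kappa\le1/12$ and $C_a\kappa\le1/48$:
$$200\,T\mu\alpha^2=400\,C_a\kappa^3m\le m/4,\qquad 200\,T\nu\beta^2=200\,(C_a\kappa)^2m\le m/4 .$$
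Lemma 3 gives $\mathcal R^*\ge\beta T/4$, which is the stated bound. ∎

### Proof of Theorem 3, Part 3

Let $J=K=\{3,\dots,m\}$, which has size at least $m/3$. Put $\alpha=\beta=\varepsilon=\frac{1-C_a}9(m/T)^{1/3}$, and take the following matrix.

| | arm 1 | arm 2 | arms in $J$ |
|---|---|---|---|
| agent 1 | $1$ | $1$ | $0$ |
| agent $a$ | $C_a(\frac12+\varepsilon)$ | $C_a/2$ | $1/2$ |
| agent $b$ | $C_b/2$ | $C_b(\frac12+\varepsilon)$ | $1/2$ |

All entries in rows $a$ and $b$ are at most $1/2$. Hence arm 1 is fair for $B^j$, and arm 2 is fair for $D^k$.

In $B^j$, the signed shortfalls of agents $1$ and $a$ sum to $0$ on arm 1 and to $C_a\varepsilon$ on arm 2. On each arm of $J$ they sum to at least $\frac12-\varepsilon\ge\varepsilon$. So $\ell_{B^j}(\pi)\ge C_a\varepsilon(1-\pi_1)$, and likewise $\ell_{D^k}(\pi)\ge C_b\varepsilon(1-\pi_2)$. This gives (i) with $g=C_b\varepsilon$.

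The shortfall of agent 1 is $\pi(J)$ in every instance, which gives (ii) with $\mu=\nu=\varepsilon$. Finally, $200\,T\varepsilon^3\le\frac{200}{729}m\le m/3$ gives (iii). Lemma 3 yields $\mathcal R^*\ge C_b\varepsilon T/4$. ∎

### Proof of Theorem 3, Part 4

**Construction.** Let $r=\min\{n,m-1\}\ge2$, so that $\sum_{i\le r}C_i=1+\delta$. Split $[m-1]$ into blocks $J_1,\dots,J_r$, each of size at least $\lfloor(m-1)/r\rfloor\ge m/(2r)$. For $i\le r$, let
$$A_{i,j}=\tfrac12\ \text{ for } j\in J_i,\qquad A_{i,m}=\frac{C_i}{2(1-\varepsilon)}\le\tfrac12,\qquad A_{i,j}=0\ \text{ otherwise.}$$
We apply Lemma 3 with agents $1,2$ and sets $J=J_1$, $K=J_2$. For $i\in\{1,2\}$, the raised entry of agent $i$ has value
$$v_i=\frac{C_i}{2(C_i-\varepsilon)}\in\big[\tfrac12,\tfrac34\big].$$
The increments are $\varepsilon/(2(C_i-\varepsilon))$, so $\alpha,\beta\le\varepsilon/C_2$.

**Shortfalls and feasibility.** For a policy $\pi$, put
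$$y=1-\pi_m,\qquad u=\frac{y-\varepsilon}{1-\varepsilon},\qquad s_i=C_iu-\pi(J_i).$$
Then $\pi_m/(1-\varepsilon)=1-u$ and $y=u+(1-u)\varepsilon$. An agent $i\le r$ whose row is unaltered has signed shortfall $s_i/2$. If her row is raised, her signed shortfall is at least
$$v_i\big(C_i-\pi(J_i)\big)-\tfrac12C_i(1-u)=v_i\big(s_i+(1-u)\varepsilon\big),$$
with equality when all the mass in $J_i$ is on the raised arm. Its positive part is thus at least $\frac12|s_i+(1-u)\varepsilon|_+$.

The policy with mass $\varepsilon$ on the raised arm and $1-\varepsilon$ on arm $m$ has $u=0$, and makes every signed shortfall zero. So all $B^j$ and $D^k$ are feasible. We also record the identity
$$\sum_{i\le r}s_i=(1+\delta)u-y=\delta u-(1-u)\varepsilon. \tag{4}$$

**Condition (i).** Suppose $u\in[0,1]$. Count agent 2's shortfall in $D^k$ and all other shortfalls in $B^j$. By (4) and $\varepsilon\le\delta$,
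$$2\ell_{B^j}(\pi)+2\ell_{D^k}(\pi)\ge\delta u+(1-u)\varepsilon\ge\varepsilon .$$
Otherwise $u\in[-\varepsilon/(1-\varepsilon),0)$. Now count only agent 1 in $B^j$ and agent 2 in $D^k$. Since $\pi(J_1)+\pi(J_2)\le y$,
$$2\ell_{B^j}(\pi)+2\ell_{D^k}(\pi)\ge(C_1+C_2-1)u+(1-u)\varepsilon .$$
The right side is affine in $u$. Its values at the two ends of the interval are $(2-C_1-C_2)\varepsilon/(1-\varepsilon)$ and $\varepsilon$, and both are at least $(1-C_1)\varepsilon$. So (i) holds with $g=(1-C_1)\varepsilon/2$.

**Conditions (ii) and (iii).** Let $\ell$ be either $\ell_{B^j}(\pi)$ or $\ell_{D^k}(\pi)$. By (4), $2\ell\ge\delta u$. Since $2g\le\varepsilon$,
$$y=\varepsilon+(1-\varepsilon)u\le\varepsilon+\frac{2\ell}\delta\le\frac{\varepsilon}{\bar\delta}\Big(1+\frac\ell g\Big).$$
This gives (ii) with $\mu=\nu=\varepsilon/\bar\delta$. By the choice of $\varepsilon$, we have $200\,T\varepsilon^3/(\bar\delta C_2^2)\le m/(2n)\le m/(2r)$, which gives (iii). Lemma 3 yields $\mathcal R^*\ge(1-C_1)\varepsilon T/8$. ∎

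## Appendix C: Missing Proofs from Section 6

*Proof of Theorem 4.* **Upper bound.** Suppose $S_m\le1$ and $S_{m-1}<1$. Put $\eta=(1-S_{m-1})/(2m)$ and $b_j=L/(\eta N_j)$, where $N_j$ is the current number of pulls. A reward in $[0,1]$ has variance at most its mean. By Bernstein's inequality and a union bound, with probability at least $1-1/T$, every entry satisfies
$$|\widehat A_{i,j}-A_{i,j}|\le\sqrt{2A_{i,j}L/N_j}+L/N_j\le\eta A_{i,j}+b_j$$
in every round with $N_j\ge 1$. Let $f_i$ maximize $\widehat A_{i,j}+b_j$, which we take to be infinite when $N_j=0$. On this event $(1-\eta)A_i^\star\le(1+\eta)A_{i,f_i}+2b_{f_i}$, and so
$$A_i^\star-A_{i,f_i}\le2\eta A_i^\star+2b_{f_i}.$$

Play any policy with $\pi_j\ge2\eta$ for all $j$ and $\pi_{f_i}\ge C_i$ for all $i$. Such a policy exists. If every arm requires more than $2\eta$, the requirements total at most $S_m\le1$. Otherwise they total at most $S_{m-1}+2\eta m=1$.

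If $f_i$ is a true favourite of agent $i$, she has no shortfall. If not, she receives at least $C_iA_{i,f_i}+2\eta A_i^\star$, so her shortfall is at most $\pi_{f_i}\min\{1,2b_{f_i}\}$. Summing over the pulls as in Appendix A gives
$$\mathbb E[\mathcal R_{\rm FR}(T)]\le n+nm\big(1+2L(1+\log T)/\eta\big).$$

**Lower bounds.** Now suppose $S_m>1$ or $S_{m-1}\ge1$. Theorem 2 and Parts 2–4 of Theorem 3 apply to Bernoulli rewards. It remains to prove a Bernoulli lower bound of $\Omega(\sqrt{mT})$ when $S_{m-1}\le1$ or $p=0$. There are two cases.

*Case (I): $S_r=1$ for some $r\le\min\{n,m-1\}$.* This covers $S_{m-1}=1$. It also covers $p=0$, where $C_1=1$.

Give agents $2,\dots,r$ distinct unit vectors as rows. Split the other $m-r+1\ge2$ arms into sets $J$ and $K$, each of size at least $(m-r+1)/3\ge m/(3n)$. Let row 1 be $1/2$ on $J\cup K$ and zero elsewhere. Apply Lemma 3 with $a=b=1$, $\mu=\nu=1$ and $\alpha=\beta=\varepsilon=\sqrt{m/(600nT)}$.

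Each instance is feasible, since we can put mass $C_i$ on the favourite of each agent $i\le r$. Conditions (ii) and (iii) are immediate. For (i), let $y=\pi(J\cup K)$. In each instance, agents $2,\dots,r$ have total shortfall at least $|y-C_1|_+$. The signed shortfalls of agent 1 in $B^j$ and $D^k$ sum to at least $(1+\varepsilon)(C_1-y)+C_1\varepsilon$. So (i) holds with $g=C_1\varepsilon$, and $\mathcal R^*=\Omega(\sqrt{mT})$.

*Case (II): $S_{m-1}<1<S_m$.* Then $m\le n$ and agents $1,\dots,m$ are fractional. Let $q^0=(C_i/S_m)_{i\le m}$. For $q\in\Delta_m$ near $q^0$, define $A(q)$ by giving row $i\le m$ the value $1/2$ on arm $i$, and the value $\frac{C_i-q_i}{2(1-q_i)}\in(0,\frac12)$ on every other arm. A direct calculation gives
$$\ell_{A(q)}(\pi)=\sum_{i\le m}\frac{1-C_i}{2(1-q_i)}\,|q_i-\pi_i|_+\ \ge\ \frac{1-C_1}4\,\|q-\pi\|_1 .$$
In particular, $q$ is fair for $A(q)$.

Obtain $q^1$ from $q^0$ by moving mass $\varepsilon=\kappa/\sqrt T$ from arm 2 to arm 1. The entries that change are smooth in $q$ and lie in $(0,1)$ at $q^0$. Hence $\mathrm{KL}(\mathbb P_{A(q^0)},\mathbb P_{A(q^1)})=O(\kappa^2)$. For a small $\kappa>0$ depending only on $C$, the total variation distance is at most $1/2$.

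The two losses sum to at least $(1-C_1)\varepsilon/2$ at every policy. The last step in the proof of Lemma 3 then gives $\mathcal R^*\ge(1-C_1)\kappa\sqrt T/8$. This is $\Omega(\sqrt{mT})$ because $m\le n$. ∎
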